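# PROBE, DON'T DIFFERENTIATE: THE REGRET–LAG FRONTIER OF ONLINE DATA ALLOCATION

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocator for multi-task post-training should gain as much as the best safe mixture while no task lags behind the uniform mixture. The guarantee for Primal-Dual Curvature Matching (PDCM) bounds regret and lag by $O(\sqrt T)$. It assumes an exact Jacobian in every round, and it assumes that the dual variables stay bounded. We remove both assumptions and determine what can then be achieved.

Our learner sees only the improvements of the allocation it plays, with noise $\sigma$. The improvement of the uniform mixture may drift by $\delta$ per round, and it can be measured counterfactually in at most $B$ rounds. For a fixed number of tasks and up to logarithms, we show that the smallest lag compatible with regret $R\ge\sqrt T$ is
$$T\cdot\min\Big\{\frac{\sigma+\delta}{\sqrt R},\ \frac{\sigma+\delta}{B}+\frac{\sigma}{\sqrt B}\Big\},$$
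up to an additive term $T/(R+B)\le\sqrt T$. Thus the two $\sqrt T$ rates are attainable without Jacobians exactly when $\sigma+\delta\lesssim T^{-1/4}$ or $B\gtrsim(\sigma+\delta)\sqrt T+\sigma^2T$. The upper bound is achieved by an explicit algorithm, with high probability, against adaptive adversaries.

## 1 Introduction

Post-training divides every batch among several tasks, and the best division changes as the model learns. *Allocate Don't Operate* (Anonymous, 2026) treats this division as an online concave maximization problem. Its constraints say that no task may fall far behind what the uniform mixture would have given it. Its main theorem bounds both the regret and the excess lag of PDCM by $O(\sqrt T)$.

That theorem has two hypotheses that a training run does not supply. The first is that the dual variables stay bounded. Other algorithms avoid this hypothesis when the constraints are revealed (Sinha & Vaze, 2024; Sarkar & Sinha, 2026). The second is that the Jacobian of improvement with respect to allocation is known exactly. A real run yields one noisy improvement vector per step, and PDCM regresses on these vectors without a guarantee.

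The second hypothesis is harder to remove, because the constraint is *counterfactual*. The lag compares the allocation that was played with one that was not, so the learner does not observe even a noisy value of its own constraint. It can **probe**, by playing the uniform mixture, which costs regret. Or it can **audit**, by taking a parallel uniform step, which costs compute. We determine how much lag each of these resources removes.

The contributions are as follows.

- We give **Probe-and-Audit Allocation (PAA)**, which bounds regret and lag without Jacobians, differentiability, dual stability or a Slater condition (Theorem 1). With noiseless measurements, about $\sqrt T$ audits replace all $T$ Jacobians. With noise and drift below $T^{-1/4}$, no audits are needed.
- We prove a **lower bound** in the horizon, regret, audit budget, noise and drift jointly (Theorem 2). It matches the upper bound whenever the optimal lag is at least $\sqrt T$, and for all budgets when the drift is unrestricted. With constant noise and no audits, regret $\sqrt T$ forces lag $T^{3/4}$. Hence no Jacobian estimator built from such measurements can preserve the original guarantee in the worst case.
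- We show that the upper bound **covers the original setting**. Given exact Jacobians, it yields regret $\tilde O(\sqrt T)$ against the original comparator set and polylogarithmic lag (Corollary 2).

## 2 Background

There are $K\ge2$ tasks and $T\ge2$ rounds. Let $\Delta_K$ be the simplex and $u=\mathbf 1/K$. In round $t$, allocation $p$ would improve task $k$ by $U_{t,k}(p)$. Write $F_t=\sum_kU_{t,k}$. Given known allowances $\epsilon_{t,k}\in[0,1]$, the excess lag is
$$c_{t,k}(p)=U_{t,k}(u)-U_{t,k}(p)-\epsilon_{t,k}.$$
The function $U_t$ may depend on everything that happened before round $t$, including the learner's earlier random draws.

The safe set $\mathcal S_n=\{p\in\Delta_K: c_{t,k}(p)\le0\text{ for all }t\le n\text{ and all }k\}$ contains $u$. For played allocations $p_t$, define
$$\mathrm{Reg}_n=\max_{p\in\mathcal S_n}\sum_{t\le n}\big(F_t(p)-F_t(p_t)\big),\qquad \mathrm{Lag}_n=\max_k\sum_{t\le n}c_{t,k}(p_t).$$

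Anonymous (2026) uses the Jacobian $G_t$ of $U_t$ at $p_t$ to form $h_t(p)=G_t(u-p)-\epsilon_t$, and competes with $\mathcal P_T=\{p:h_t(p)\le0\text{ for all }t\}$. The sets $\mathcal P_T$ and $\mathcal S_T$ agree for affine utilities and can differ otherwise. We use $\mathcal S_T$, whose definition needs no derivatives, and return to $\mathcal P_T$ in Corollary 2.

Throughout, $\beta\in(0,1)$ is a failure probability and $\Lambda=\log(10K^2T^2/\beta)$. The notation $\tilde O$ hides a polynomial in $K$ and $\Lambda$.

## 3 Probe-and-Audit Allocation

We keep the concavity assumption, fix the scale, and replace the Jacobian by measurements.

**Assumption 1 (Concave response).** *Each $U_{t,k}:\Delta_K\to[-1,1]$ is concave and $1$-Lipschitz in the $\ell_1$ norm. Moreover $|U_{t+1,k}(u)-U_{t,k}(u)|\le\delta$ for a known $\delta\in[0,2]$.*

The drift condition concerns only the point $u$. It is vacuous when $\delta=2$.

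**Assumption 2 (Value feedback).** *In round $t$ the learner chooses $p_t$ and whether to audit. It then observes an estimate $\hat U_t$ of $U_t(p_t)$ and, if it audits, an estimate $\hat U_t'$ of $U_t(u)$. Every coordinate of either error is at most a known $\sigma\in[0,1]$ in absolute value. The errors have mean zero given the past, $U_t$ and the learner's draws. At most $B$ rounds may be audited.*

Put $s=\sigma+\delta$ and
$$V^\star(R,B)=T\cdot\min\Big\{\frac s{\sqrt R},\ \frac sB+\frac\sigma{\sqrt B}\Big\}.\tag{1}$$
When $B=0$, ratios with denominator $B$ or $\sqrt B$ are $+\infty$.

### 3.1 Algorithm and Guarantee

Fix a regret target $R\in[\sqrt T,T]$ and a budget $B\in\{0,\dots,T\}$. Let $\gamma=R/(4T)$, $\alpha=B/(4T)$ and $q=\max\{\alpha,\gamma\}$.

PAA works in stages. In stage $i$ a primal learner proposes $X_i\in\Delta_K$, and one of four modes is drawn. The probabilities depend on which of two schemes is used.

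| Mode | Action | Probing scheme | Audit scheme |
|---|---|---|---|
| swap | play $u$ instead of $X_i$ | $\gamma$ | $0$ |
| follow-up | play $X_i$, then $u$ in the next round | $\gamma$ | $\gamma\,\mathbf 1\{\gamma>\alpha\}$ |
| audit | play $X_i$ and audit | $0$ | $\alpha$ |
| plain | play $X_i$ | the rest | the rest |

The lag scales of the two schemes are
$$V_{\rm probe}=\frac1\gamma+s\sqrt{\frac T\gamma},\qquad V_{\rm audit}=\frac1q+\frac s\alpha+\sigma\sqrt{\frac T\alpha}.$$
We use the audit scheme if $B\ge8\Lambda$ and $V_{\rm audit}<V_{\rm probe}$, and the probing scheme otherwise. Let $V_0$ be the scale of the chosen scheme. With $C$ from Proposition 1 below, set
$$H=20000\,C,\qquad V=H^2V_0,\qquad \rho=3K\sqrt T.$$

**Algorithm 1 (PAA).** Start at level $j=0$ with $\lambda_k=1/(2K)$ for every task. In stage $i$, which begins in round $t$:

1. Get $X_i$ from the primal learner, draw the mode, and play.
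2. Set $O_i=-\mathbf 1\{\text{no swap}\}\sum_k\hat U_{t,k}/\Pr(\text{no swap})$. Compute the lag estimates $Z_{i,k}$ and bias bounds $W_{i,k}$ of Section 3.2. Put $z_{i,k}=Z_{i,k}/V$ and $w_{i,k}=W_{i,k}/V$.
3. Give the primal learner
$$Y_i=2^{-j-1}\Big(\frac{O_i}\rho+\sum_k\lambda_kz_{i,k}\Big),\qquad W_i=2^{-j-1}\sum_k\lambda_kw_{i,k}.$$
4. Multiply each $\lambda_k$ by $1+x_{i,k}$, where $x_{i,k}=\big(z_{i,k}-C(z_{i,k}^2+w_{i,k})\big)/(16C)$.
5. If $\|\lambda\|_1\ge2^j$, halve $\lambda$, increase $j$ by one, and restart the primal learner.

If an audit is drawn after the budget is spent, play $u$ in all remaining rounds.

**Remark.** Step 5 replaces dual stability. Growth of the multipliers is matched by negative regret. The discarded half of $\lambda$ keeps part of that gain in reserve, and the reserve pays for the restart.

**Theorem 1 (Constrained no-regret from values).** *Under Assumptions 1 and 2, PAA makes at most $B$ audits. With probability at least $1-\beta$, simultaneously for all $n\le T$,*
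$$\mathrm{Reg}_n\le\tilde O(R),\qquad \mathrm{Lag}_n\le\tilde O\Big(V^\star(R,B)+\frac T{R+B}\Big).$$

The proof is in Appendix A.4. It uses the two components described next.

### 3.2 Lag Estimation

An importance-weighted estimate of the lag has large variance whenever the lag is far from zero. This happens even without noise, and even when the task is far *ahead*. We therefore estimate a larger convex function of the lag, whose excess pays for the variance.

Let $\tau=H\gamma V_0$ in the probing scheme and $\tau=H\alpha V_0$ in the audit scheme. Define
$$a(y)=\begin{cases}y^2/(2\tau),&|y|\le\tau,\\ |y|-\tau/2,&|y|>\tau,\end{cases}\qquad \Psi(y)=y+a(y).$$
The function $\Psi$ is convex, nondecreasing and $2$-Lipschitz, with $\Psi(0)=0$. So $\Psi\circ c_{t,k}$ is convex, and it is nonpositive at safe allocations.

Fix a task and drop its index. Let $I_{\rm sw},I_{\rm fo},I_{\rm au}$ indicate the modes. An audit gives the comparison $y=\hat U_t'-\hat U_t-\epsilon_t$. A follow-up gives $\bar y=\hat U_{t+1}-\hat U_t-\epsilon_t$, which may be biased because the drift can depend on $X_i$.

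**Audit scheme.** If $\gamma>\alpha$, let $\bar I=I_{\rm fo}$. Otherwise let $\bar I=I_{\rm au}$ and $\bar y=y$. Write $[y]$ for $y$ clipped to $[-\tau,\tau]$, and set
$$Z=\frac{I_{\rm au}}\alpha\Psi([y])+\frac{\bar I}q\,2(\bar y-\tau)_+,\qquad W=\frac{128}H\,\frac{I_{\rm au}}\alpha\,\frac{[y]^2}\tau+\frac{2\sigma^2}\tau.\tag{2}$$
Audits measure small lags. The more frequent of the two comparisons measures large ones.

**Probing scheme.** Let $m_1=0$. For $i>1$, let $m_i=\hat U_{t-1}$ if stage $i-1$ was a swap or a follow-up, and $m_i=\hat U_{t-1}+\epsilon_{t-1}$ otherwise. Set
$$Z=\frac{I_{\rm sw}}\gamma(\hat U_t-m_i)-\frac{1-I_{\rm sw}}{1-\gamma}(\hat U_t+\epsilon_t-m_i)+\frac{I_{\rm fo}}\gamma\frac{\bar y^2}{2\tau},\qquad W=\frac{I_{\rm fo}}\gamma\frac{\bar y^2}{H\tau}+\frac{2Hs^2}\tau.\tag{3}$$
The first two terms of $Z$ estimate the lag without bias. Follow-ups are used only for the excess $a$.

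### 3.3 Curvature Estimation

The estimates above are usually small, occasionally large, and slightly biased. The primal learner must therefore pay only for the squares of the values it sees and for their bias.

In each step $i\le T$, a convex function $\ell_i:\Delta_K\to[-1,1]$, $1$-Lipschitz in the $\ell_1$ norm, is chosen based on the past. The learner draws $X_i$ and receives $Y_i\in[-1,1]$ and $W_i\in[0,1]$ with
$$|\mathbb E_iY_i-\ell_i(X_i)|\le\mathbb E_iW_i.\tag{4}$$
Here $\mathbb E_i$ conditions on everything up to and including the draw of $X_i$.

**Proposition 1 (Primal learner).** *There are an explicit learner and a number $C=O(K^{15}\Lambda^4)$, with $C\ge\Lambda$, such that with probability at least $1-\beta/(2T)$, for all $n\le T$ and $p\in\Delta_K$,*
$$\sum_{i\le n}\big(Y_i-\ell_i(p)\big)\le C\Big(1+\sum_{i\le n}(Y_i^2+W_i)\Big).$$

The learner keeps an ellipsoid and estimates the accumulated slope and curvature inside it. A significant slope moves and widens the ellipsoid, and significant curvature shrinks it. Each step needs only matrix operations and at most one quadratic program over the simplex. Appendix A.2 gives the learner and the proof.

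## 4 Optimality

### 4.1 Lower Bound

**Theorem 2 (The price of the counterfactual).** *Let $1\le R\le T/80$ and $\bar V\ge1$. Suppose an algorithm with at most $B$ audits satisfies $\Pr(\mathrm{Reg}_T\le R,\ \mathrm{Lag}_T\le\bar V)\ge0.9$ on every instance obeying Assumptions 1 and 2. Then*
$$\bar V\ge V^\star(R,B)/48000.$$
*This holds for every $K\ge2$, even with $\epsilon_{t,k}=0$ and affine utilities drawn before play.*

The proof is in Appendix A.5.

Multiplying $R$ by $L\ge1$ divides $V^\star$ by at most $\sqrt L$. So for fixed $K$ the two theorems match up to logarithms whenever $V^\star\gtrsim T/(R+B)$. This holds if $V^\star\ge\sqrt T$. It also holds for all $R$ and $B$ if $s$ is bounded away from zero, since $V^\star\ge sT/(R+B)$. The table lists four such cases.

| Feedback | Optimal lag at regret $R$ |
|---|---|
| No audits, constant noise or drift | $T/\sqrt R$ |
| No audits, $s\ge R^{-1/2}$ | $sT/\sqrt R$ |
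| $B$ audits, no noise, unrestricted drift | $T/(\sqrt R+B)$ |
| $B$ audits, constant noise | $T/\sqrt{R+B}$ |

In the first row, the best common bound on regret and lag is $T^{2/3}$.

### 4.2 Recovering the Original Rates

At $R=\sqrt T$ the additive term in Theorem 1 is at most $\sqrt T$. The two theorems therefore give the following.

**Corollary 1 (When square-root rates are possible).** *Fix $K$. Under Assumptions 1 and 2, regret and lag can both be $\tilde O(\sqrt T)$ if and only if $V^\star(\sqrt T,B)=\tilde O(\sqrt T)$. Up to logarithms, this condition is*
$$s\le T^{-1/4}\qquad\text{or}\qquad B\ge s\sqrt T+\sigma^2T.$$

Exact Jacobians allow every audit to be simulated, which gives the next statement.

**Corollary 2 (Exact Jacobians).** *Suppose, as in Anonymous (2026), that the $U_{t,k}$ are concave and differentiable, $G_t$ is observed, each column of $G_t$ has $\ell_1$ norm at most $L$, and $0\le\epsilon_{t,k}\le E$. Put $L'=2L+E$. There is an algorithm for which, with probability at least $1-2\beta$,*
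$$\max_{p\in\mathcal P_T}\sum_t\big(F_t(p)-F_t(p_t)\big)\le\tilde O(L'\sqrt T),\qquad \sum_t\max_k\big(c_{t,k}(p_t)\big)_+\le\tilde O(L').$$

The proof is in Appendix A.6. Compared with the original theorem, dual stability is dropped and the lag falls from $\sqrt T$ to polylogarithmic. The price is randomization and a factor polynomial in $K$ and $\Lambda$ in the regret.

## 5 Related Work

**Adversarial constraints.** Long-term constraints in online convex optimization go back to Mahdavi et al. (2012). Mannor et al. (2009) showed that one cannot in general compete with actions that are feasible only on average. Against actions feasible in every round, Sinha & Vaze (2024) and Yu et al. (2026) obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$. Sarkar & Sinha (2026) and Sarkar & Chakrabartty (2026) remove the logarithm in fixed dimension, and Balasundaram et al. (2026) get below $\sqrt T$ in the plane.

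The closest result with noise is Aggarwal (2026): expected regret $O(\sqrt T)$ and violation $O(\sqrt{T\log T})$, with the logarithm shown to be necessary. It needs unbiased gradients and an unbiased constraint value in every round. The one-point bandit bounds we know of, such as Chen & Giannakis (2019) and Garber & Kretzu (2024), observe the constraint in every round and have regret at least of order $T^{3/4}$. With $B=T$, Theorem 1 gives $\tilde O(\sqrt T)$ for both quantities from noisy values alone. None of these works covers a constraint that is unobserved in most rounds.

**Baselines and costly information.** Lattimore (2015) and Wu et al. (2016) protect a baseline in bandits where the protected reward is also the objective. Here the baseline can be poor in total and still good for one task, which makes it expensive to measure. The rate $T/\sqrt B$ is familiar from label-efficient prediction (Cesa-Bianchi et al., 2005), and $T^{2/3}$ from partial monitoring (Cesa-Bianchi et al., 2006). Our lower bound uses the same kind of testing argument.

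**Bandit convex optimization and borrowed tools.** Without constraints, regret $\tilde O(\sqrt T)$ is known (Bubeck et al., 2017; Fokkema et al., 2024; Bakhtiari et al., 2026), with much better dependence on dimension than ours. We prove Proposition 1 because we need its second-order and bias terms. It borrows spherical gradient estimates from Flaxman et al. (2005). Paying for exploration with a log-determinant follows Lattimore & György (2023), and paying for changes of scale with negative regret follows Bubeck et al. (2017). The extension beyond the domain is that of Mhammedi (2022) and Fokkema et al. (2024).

Our dual update combines the exponential multipliers of Sinha & Vaze (2024) with the product update of Cesa-Bianchi et al. (2007). The idea of setting gains aside comes from Dawid et al. (2011).

## 6 Conclusion

The guarantee for online data allocation needs neither Jacobians nor a stability assumption. It needs information about the uniform counterfactual, and (1) says how much. Two limitations remain. When noise and drift are so small that $V^\star\ll T/(R+B)$, the upper bound is $\tilde O(\sqrt T)$ but we do not show that it is tight. The hidden polynomial in $K$ and $\Lambda$ is large, so PAA establishes rates and is not yet a practical allocator.

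## A Theory

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_A^2=x^\top Ax$. Sequences that stop at a random time are padded with zeros.

### A.1 Concentration

**Lemma 1.** *Let $(\xi_i)_{i\le T}$ be adapted with $|\xi_i|\le1/2$, and let $\bar\xi_i$ be the conditional mean of $\xi_i$ given the past. With probability at least $1-\beta/(5K^2T)$, every interval $I$ satisfies*
$$\Big|\sum_I(\xi_i-\bar\xi_i)\Big|\le\sum_I\xi_i^2+\Lambda.$$
*If all $\xi_i\ge0$, this implies $\sum_I\xi_i\le2\sum_I\bar\xi_i+2\Lambda$ and $\sum_I\bar\xi_i\le\frac32\sum_I\xi_i+\Lambda$.*

*Proof.* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Hence $\exp\sum(\xi_i-\xi_i^2-\bar\xi_i)$, started at any fixed index, is a nonnegative supermartingale. The same holds for $-\xi_i$. Apply Ville's inequality and a union bound over the $2T$ choices of start and sign. The last claims follow from $\xi_i^2\le\xi_i/2$. □

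### A.2 The primal learner

Let $d=K-1$ and identify $\{x:\mathbf 1^\top x=0\}$ isometrically with $\mathbb R^d$. The set $\mathcal D=\Delta_K-u$ has diameter at most $2$ and contains the ball of radius $1/K$ about $0$. We first treat losses defined on all of $\mathbb R^d$.

Let $S$ be a fair bit. Let $\xi$ be uniform on the unit sphere if $S=1$, and uniform in the unit ball if $S=0$.

**Lemma 2 (Slope and curvature).** *Let $f:\mathbb R^d\to\mathbb R$ be convex, $y\in\mathbb R^d$ and $\nu>0$. Define*
$$g=\frac{2d}\nu\mathbb E\big[f(y+\nu\xi)S\xi\big],\qquad M=\frac2\nu\mathbb E\big[f(y+\nu\xi)\big(dS\xi\xi^\top-(1-S)I\big)\big].$$
*Then $M\succeq0$, and for all $z$ and all $|v|\le1$,*
$$f(z)-\mathbb Ef(y+\nu\xi)\ge\langle g+Mv,z-y\rangle-3\nu\operatorname{tr}M.$$

*Proof.* Write $x=y+\nu\xi$, and let $\mathbb E_b$ and $\mathbb E_s$ average over the ball and the sphere. The function $f$ is locally Lipschitz, so the divergence theorem gives
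$$g=\mathbb E_b\nabla f(x),\qquad M=\mathbb E_b[\nabla f(x)\xi^\top].$$
By its definition, $M$ is symmetric and $\nu\operatorname{tr}M=d(\mathbb E_sf(x)-\mathbb E_bf(x))$. On each chord of the ball parallel to $v$, the quantity $\langle\xi,v\rangle$ is symmetric about zero and $\langle\nabla f(x),v\rangle$ is nondecreasing in it. Hence $v^\top Mv\ge0$.

Let $D=f(y)-f(x)+\nu\langle\nabla f(x),\xi\rangle\ge0$. The tangent inequality at $x$ reads $f(z)\ge f(y)-D+\langle\nabla f(x),z-y\rangle$. Multiply it by $1+\langle v,\xi\rangle$, which lies in $[0,2]$ and has mean one, and average over the ball:
$$f(z)\ge f(y)-2\mathbb E_bD+\langle g+Mv,z-y\rangle.$$
Now $\mathbb E_bD=f(y)-\mathbb E_bf(x)+\nu\operatorname{tr}M$, and $\mathbb E_bf(x)\ge f(y)$ by Jensen's inequality. So $f(y)-2\mathbb E_bD\ge\mathbb E_bf(x)-2\nu\operatorname{tr}M$. Finally, $\mathbb Ef(x)=\mathbb E_bf(x)+\nu\operatorname{tr}M/(2d)$. □

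Set
$$r=\frac1{1000d},\qquad\nu=r^2,\qquad\kappa=\frac{r^3}{60},\qquad\Gamma=\frac{2d}\nu,\qquad\zeta=\frac\kappa{10d\Gamma\Lambda}.$$

**Algorithm 2.** Start with $\mu=0$ and $A=4r^2I$. Each epoch starts with $y=0$, $b=0$ and $\hat M=0$. In each step:

1. Draw $(S,\xi)$, query $\mu+A^{-1/2}(y+\nu\xi)$, and receive $(Y,W)$.
2. Put $\hat g=\Gamma YS\xi$. Add $\zeta\hat g$ to $b$, and add $\zeta\frac2\nu Y(dS\xi\xi^\top-(1-S)I)$ to $\hat M$.
3. Replace $y$ by the projection of $y-(r/\Gamma)\hat g$ onto the ball of radius $r$.

The epoch ends once $|b|\ge r/8$, or $\|\hat M\|\ge r/8$, or the epoch's sum of $Y^2+W$ reaches $1$. Then let $N$ be the positive semidefinite part of $\hat M$, and put
$$\theta=4|b|+24\kappa,\qquad\tilde A=A^{1/2}\big((1-\theta)I+N/4\big)A^{1/2}.$$
The new centre $\mu'$ is the $\|\cdot\|_{\tilde A}$-projection of $\mu-A^{-1/2}b$ onto $\mathcal D$. The new matrix is $A'=\tilde A+4r^2\theta I$.

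One step changes $b$ and $\hat M$ by at most $\zeta\Gamma\le r/8$. So we always have $|b|,\|N\|\le r/4$ and $\theta\le2r$, and each epoch has $\sum(Y^2+W)\le3$. By induction $A\succeq4r^2I$. Every query is therefore within distance $1$ of $\mu\in\mathcal D$.

**Lemma 3.** *Suppose the losses $f_i:\mathbb R^d\to\mathbb R$ are convex, chosen based on the past, and bounded by $1$ in absolute value on $\mathcal D$. Suppose $|Y_i|\le1$, $W_i\in[0,1]$, and (4) holds for $f_i$ at the query. With probability at least $1-\beta/(2T)$, for all $n\le T$ and $x\in\mathcal D$,*
$$\sum_{i\le n}\big(Y_i-f_i(x)\big)\le C_0\Big(1+\sum_{i\le n}(Y_i^2+W_i)\Big),\qquad C_0=4\Lambda/\zeta.$$

*Proof.* For the analysis, end the current epoch at step $n$. We define numbers $m$ so that after each epoch
$$\zeta\sum_{i\text{ so far}}\big(f_i(x)-Y_i\big)\ge m+\sqrt{1+\|x-\mu\|_A^2}\qquad\text{for all }x\in\mathcal D.\tag{5}$$
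Initially $m=-2$ works.

*Step 1: estimation errors.* Within an epoch use the coordinates $z=A^{1/2}(x-\mu)$. Let $g_i,M_i$ be given by Lemma 2 for $f_i$ in these coordinates, at $y_i$. Let $\bar f_i$ be the mean of $f_i$ over the query.

Consider $Y_i$, $\langle\hat g_i,y_i\rangle$, the entries of $\hat g_i$, and the entries of the increment of $\hat M/\zeta$. Each has the form $\omega_iY_i$, where $|\omega_i|\le\Gamma$ and $\omega_i$ is known once the query is drawn. Apply Lemma 1 to each sequence $\omega_iY_i/(2\Gamma)$ and to $W_i/2$, taking conditional means before the draw. These are $d^2+d+3\le K^2+1$ applications, which gives the stated probability.

By (4), each epoch sum $\sum\omega_iY_i$ differs from the sum of the conditional means of $\omega_if_i(\text{query})$ by at most
$$2\Gamma\big(\tfrac34+\Lambda\big)+\Gamma\big(\tfrac92+2\Lambda\big)\le10\Gamma\Lambda=\frac{\kappa}{d\zeta}.$$
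Put $M=\zeta\sum M_i\succeq0$, with all sums over the epoch. Then each of
$$\Big|b-\zeta\sum g_i\Big|,\qquad\|\hat M-M\|,\qquad\zeta\Big|\sum\langle\hat g_i-g_i,y_i\rangle\Big|,\qquad\zeta\Big|\sum(Y_i-\bar f_i)\Big|$$
is at most $\kappa$. In particular $\hat M\succeq-\kappa I$ and $\|N-M\|\le2\kappa$.

*Step 2: the gain in one epoch.* We have $\sum|\hat g_i|^2\le3\Gamma^2$. The usual telescoping bound for projected gradient descent gives $\sum\langle\hat g_i,y_i-y\rangle\le r\Gamma/2+3r\Gamma/2$ for all $|y|\le r$. Hence
$$\zeta\sum\langle\hat g_i,y_i\rangle\le-r|b|+\kappa.$$

Let $\phi=\sqrt{1+|z|^2}$. Apply Lemma 2 with $v=(z-y_i)/(2\phi)$, and use $(z-y_i)^\top M_i(z-y_i)\ge\frac12z^\top M_iz-r^2\operatorname{tr}M_i$. This gives
$$f_i(x)-\bar f_i\ge\langle g_i,z-y_i\rangle+\frac{z^\top M_iz}{4\phi}-4r^2\operatorname{tr}M_i.$$
Sum over the epoch and substitute the estimates. The errors total at most $\kappa(3+8dr^2+\frac32|z|)\le6\kappa\phi\le6\kappa(1+|z|^2/\phi)$. Therefore
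$$\zeta\sum\big(f_i(x)-Y_i\big)\ge\langle b,z\rangle+\frac{z^\top Nz}{4\phi}-\frac{6\kappa|z|^2}\phi+r|b|-4r^2\operatorname{tr}N-6\kappa.\tag{6}$$

*Step 3: restoring (5).* Let $Q=(z+b)^\top\big((1-\theta)I+N/4\big)(z+b)$. Use $|z+b|^2\ge\frac12|z|^2-|b|^2$, the bound $(z+b)^\top N(z+b)\le2z^\top Nz+2b^\top Nb$, and $\theta+\|N\|/2\le1$. These give
$$Q-|z|^2\le2\langle b,z\rangle+2|b|^2-\tfrac\theta2|z|^2+\tfrac12z^\top Nz.$$
Concavity of the square root gives $\sqrt{1+Q}\le\phi+(Q-|z|^2)/(2\phi)$. Since $\phi-1\le|z|$, we also have $\langle b,z\rangle/\phi\le\langle b,z\rangle+|b||z|^2/\phi$. With $\theta/4=|b|+6\kappa$ we obtain
$$\sqrt{1+Q}\le\phi+\langle b,z\rangle+\frac{z^\top Nz}{4\phi}-\frac{6\kappa|z|^2}\phi+|b|^2.\tag{7}$$
For $x\in\mathcal D$, the projection gives $\|x-\mu'\|_{A'}^2\le Q+16r^2\theta$. Hence $\sqrt{1+\|x-\mu'\|_{A'}^2}\le\sqrt{1+Q}+8r^2\theta$. Add (6) to (5) and use (7). This restores (5) with
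$$m'=m+r|b|-|b|^2-4r^2\operatorname{tr}N-6\kappa-8r^2\theta.$$

*Step 4: a potential.* Let $\Phi=m+40r^2\log\det(A/(4r^2))$, which starts at $-2$. We have
$$\log\det A'-\log\det A\ge d\log(1-\theta)+\log\det(I+N/4)\ge-2d\theta+\operatorname{tr}N/8.$$
Using $|b|\le r/4$ and $88dr^2\theta\le0.352\,r|b|+\kappa$,
$$\Phi'-\Phi\ge r|b|-|b|^2+r^2\operatorname{tr}N-6\kappa-88dr^2\theta\ge r^2(|b|+\operatorname{tr}N)-7\kappa.$$
If $\|\hat M\|\ge r/8$, then $\operatorname{tr}N\ge r/8$, because $\hat M\succeq-\kappa I$. So an epoch ended by either of the first two rules has $\Phi'-\Phi\ge r^3/8-7\kappa\ge0$. There are at most $1+\sum_{i\le n}(Y_i^2+W_i)$ other epochs, and each lowers $\Phi$ by at most $1$. At the end, therefore,
$$\Phi\ge-3-\sum_{i\le n}(Y_i^2+W_i).$$

It remains to bound the determinant. Each epoch lowers $m$ by at most $1$, so $m\ge-2-T$. The left side of (5) is at most $2\zeta T\le T$. Thus $\|x-\mu\|_A\le4T$ on $\mathcal D$. Taking $x=\pm v/K$ for unit vectors $v$ shows that $A\preceq(4KT)^2I$. Hence
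$$\Phi-m\le80dr^2\log(2KT/r)\le\Lambda.$$
Now (5) gives $\zeta\sum_{i\le n}(Y_i-f_i(x))\le-m\le3+\Lambda+\sum_{i\le n}(Y_i^2+W_i)$. □

*Proof of Proposition 1.* View $\ell_i$ as a function on $\mathcal D$. Let $\pi(x)=\min\{t\ge1:x\in t\mathcal D\}$ and $\eta=1/(10KC_0)$, and define
$$f_i(x)=\eta\big(\pi(x)\,\ell_i(x/\pi(x))+4(\pi(x)-1)\big).$$
The perspective $t\ell_i(x/t)$ is jointly convex on the convex set $\{(x,t):t\ge\pi(x)\}$. It is $3$-Lipschitz in $t$, because $|\ell_i|\le1$, $\ell_i$ is $1$-Lipschitz, and points of $\mathcal D$ have $\ell_1$ norm at most $2$. So $t\ell_i(x/t)+4(t-1)$ is minimized at $t=\pi(x)$. Thus $f_i$ is a partial minimum of a convex function and is convex. It equals $\eta\ell_i$ on $\mathcal D$.

Run Algorithm 2. When it queries $x$, propose $X_i=u+x/\pi(x)$. Here $\pi(x)\le1+K$, since $x$ is within distance $1$ of $\mathcal D$. Let $J_i=(\pi(x)-1)(Y_i+4)\in[0,5K]$, and return
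$$Y_i'=\eta(Y_i+J_i),\qquad W_i'=\eta\pi(x)W_i.$$
These satisfy the hypotheses of Lemma 3, and $C_0Y_i'^2\le2C_0\eta^2Y_i^2+\eta J_i$. The terms $\eta J_i$ cancel in the conclusion of that lemma. Dividing by $\eta$ leaves
$$\sum\big(Y_i-\ell_i(p)\big)\le\frac{C_0}\eta+2C_0\eta\sum Y_i^2+2KC_0\sum W_i.$$
Take $C=10KC_0^2$. Since $C_0=O(d^7\Lambda^2)$, we have $C=O(K^{15}\Lambda^4)$. □

### A.3 Properties of the lag estimates

Fix a task. Let $c_i=c_{t,k}(X_i)\in[-3,3]$, where $t$ is the first round of stage $i$. Put $c_0=1$ and $a_i=a(c_i)$. The expectation $\mathbb E_i$ is taken after $U_t$ and $X_i$ are fixed and before the mode is drawn.

**Lemma 4.** *In both schemes, $|Z|\le V/4$ and $0\le W\le V/4$. Moreover,*
$$|\mathbb E_iZ-\Psi(c_i)|\le\mathbb E_iW,\qquad\mathbb E_i\Big[\frac{Z^2}V+W\Big]\le\frac{600}H\Big(a_i+a_{i-1}+\frac VT\Big).$$

*Proof.* Given an audit, $y$ has mean $c_i$ and $|y-c_i|\le2\sigma$. Whenever $\bar y$ is observed, $|\bar y-c_i|\le2s$ and $|\bar y|\le5$.

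*Audit scheme.* The definitions give
$$\tau\ge Hs,\qquad\frac\tau\alpha=\frac VH,\qquad\frac1q\le\frac V{H^2},\qquad\frac{\sigma^2}\alpha\le\frac{V_0^2}T,\qquad\frac{\sigma^2}\tau\le\frac{V_0}{HT}.$$
Since $|\Psi([y])|\le\frac32|[y]|\le\frac32\tau$, both $|Z|$ and $W$ are at most $2V/H$.

For the bias, note that $\Psi(x)=\Psi([x])+2(x-\tau)_+$ and that both summands are $2$-Lipschitz.

- If $|c_i|\le\tau/2$, then $y,\bar y\in[-\tau,\tau]$. The bias is $\operatorname{Var}(y)/(2\tau)\le2\sigma^2/\tau$.
- If $|c_i|>\tau/2$, then $|[y]|\ge\tau/4$. The bias is at most $4\sigma+4s\le8\tau/H\le128[y]^2/(H\tau)$.

In both cases it is at most $\mathbb E_iW$.

For the moments, $[y]^2\le2[c_i]^2+8\sigma^2\le4\tau a_i+8\sigma^2$. The term $2(\bar y-\tau)_+$ is at most $10$, and it vanishes unless $c_i>\tau/2$. In that case it is at most $2c_i\le8a_i$. Its square is therefore at most $80a_i$. Hence
$$\mathbb E_iZ^2\le\frac{18\tau a_i+36\sigma^2}\alpha+\frac{160a_i}q\le\frac{19a_iV}H+\frac{36V_0^2}T,\qquad\mathbb E_iW\le\frac{512a_i}H+\frac{3V_0}{HT}.$$
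These bounds imply the claim.

*Probing scheme.* Now
$$\tau\ge H,\qquad\frac\tau\gamma=\frac VH,\qquad\frac1\gamma\le\frac V{H^2},\qquad\frac{s^2}\gamma\le\frac{V_0^2}T,\qquad\frac{s^2}\tau\le\frac{V_0}{HT}.$$
In particular $a_i=c_i^2/(2\tau)$. The first two terms of $Z$ in (3) have total mean exactly $c_i$. The bias bound follows from
$$\frac{|\bar y^2-c_i^2|}{2\tau}\le\frac{2s|\bar y|+2s^2}\tau\le\frac{\bar y^2/H+2Hs^2}\tau.$$

By the definition of $m_i$, we have $|m_i-U_t(u)|\le|c_{i-1}|+s$. Put $D=|c_i|+|c_{i-1}|+2s\le12$. Then $|\hat U_t-m_i|\le D$ in a swap, and $|\hat U_t+\epsilon_t-m_i|\le D$ otherwise. Also $\bar y^2/(2\tau)\le|\bar y|\le D$.

So $|Z|\le2D/\gamma$ in a swap or follow-up, and $|Z|\le2D$ otherwise. It follows that $|Z|\le24V/H^2$ and $\mathbb E_iZ^2\le9D^2/\gamma$. Similarly $W\le3V/H^2$. Since $D^2\le6\tau(a_i+a_{i-1})+12s^2$,
$$\mathbb E_iZ^2\le\frac{54(a_i+a_{i-1})V}H+\frac{108V_0^2}T,\qquad\mathbb E_iW\le\frac{6(a_i+a_{i-1})}H+\frac{3V_0}T.$$
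These bounds imply the claim. □

### A.4 Constrained no-regret guarantee

*Proof of Theorem 1.* We analyse PAA without the cap on audits. If the last stage needs a round $T+1$, we add one for the analysis, with $U_{T+1}=U_T$.

We apply Proposition 1 to each of at most $T$ runs of the primal learner, conditionally on the start of that run. We also apply Lemma 1 to at most $3K+3$ further sequences. All conclusions hold together with probability at least $1-\beta$, and we work on that event.

By Lemma 1, the audit scheme makes at most $2\alpha T+4\Lambda\le B$ audits, so the cap is never used. Likewise, there are at most $4\gamma T+4\Lambda=R+4\Lambda$ swaps and follow-ups.

Fix $n\le T$ and $p\in\mathcal S_n$. Sums over $i$ run over the stages begun by round $n$. Let $t(i)$ be the first round of stage $i$, and let $\lambda_i$ be the multipliers at its start. Let $J$ be the level after the last of these stages.

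*Step 1: the primal–dual inequality.* Put $v_{i,k}=z_{i,k}^2+w_{i,k}$. By Lemma 4, $v_{i,k}\le1/2$ and $|x_{i,k}|\le1/16$. So the multipliers stay positive, and $\|\lambda_i\|_1<2^j$ at level $j$. Define
$$\ell_i=2^{-j-1}\Big(-\frac{F_{t(i)}}\rho+\sum_k\lambda_{i,k}\frac{\Psi\circ c_{t(i),k}}V\Big).$$
Since $1+\|\lambda_i\|_1\le2^{j+1}$ and $V\ge6$, this loss is convex, bounded by $1$ and $1$-Lipschitz. By Lemma 4, the feedback $(Y_i,W_i)$ lies in the required ranges and satisfies (4).

The Cauchy–Schwarz inequality and the safety of $p$ give, respectively,
$$2^{j+1}(Y_i^2+W_i)\le\frac{O_i^2}{\rho^2}+\sum_k\lambda_{i,k}v_{i,k},\qquad2^{j+1}\ell_i(p)\le-\frac{F_{t(i)}(p)}\rho.$$
Also $|O_i|\le3K$, so $\sum_iO_i^2/\rho^2\le1$. Multiply Proposition 1 at level $j$ by $2^{j+1}$ and sum over $j\le J$:
$$\frac1\rho\sum_i\big(O_i+F_{t(i)}(p)\big)+16C\sum_{i,k}\lambda_{i,k}x_{i,k}\le4C\,2^J+C.$$
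The double sum equals the final mass of $\lambda$, plus the mass discarded by halving, minus the initial mass $1/2$. Leaving level $j$ discards at least $2^{j-1}$. So the double sum is at least $2^{J-1}-1$, and
$$\frac1\rho\sum_i\big(O_i+F_{t(i)}(p)\big)+4C\,2^J\le17C.\tag{8}$$

*Step 2: regret.* We have $\mathbb E_iO_i=-F_{t(i)}(X_i)$. Lemma 1 for $O_i/(2\rho)$, together with (8), gives
$$\sum_i\big(F_{t(i)}(p)-F_{t(i)}(X_i)\big)\le\rho(17C+1+2\Lambda).$$
Each swap or follow-up adds at most $2K$ to the regret. Thus $\mathrm{Reg}_n=O(CK\sqrt T+KR)$.

*Step 3: lag of the proposals.* Take $p=u$ in (8). Each summand is at least $-4K$, so $2^J\le5T$. Fix a task and drop its index. Its final multiplier is $2^{-J}(2K)^{-1}\prod_i(1+x_i)$, which is less than $2^J$. Hence
$$\sum_i\log(1+x_i)\le\log(50KT^2)\le2\Lambda.$$
Since $x_i^2\le v_i/16$ and $\log(1+x_i)\ge x_i-x_i^2$, it follows that
$$\sum z_i\le2C\sum v_i+32C\Lambda.$$
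Use the bias bound of Lemma 4, and then Lemma 1 for $z_i$ and for $v_i$:
$$\frac1V\sum\Psi(c_i)\le\sum z_i+\sum z_i^2+\Lambda+\sum\mathbb E_iv_i\le7C\sum\mathbb E_iv_i+39C\Lambda.$$
By the moment bound of Lemma 4, the choice $H=20000C$, and $a_0\le1\le V$,
$$7C\sum\mathbb E_iv_i\le\frac1{2V}\sum a_i+\frac12.$$
Because $\Psi(c_i)=c_i+a_i$, we conclude that
$$\sum_i\big(c_i+a_i/2\big)\le40C\Lambda V.\tag{9}$$

*Step 4: lag of the played allocations.* A round in which $u$ is played has nonpositive excess lag. In the audit scheme every proposal is played, so (9) bounds the lag.

In the probing scheme, Lemma 1 for $(1-I_{\rm sw})c_i/V$ bounds the lag by
$$(1-\gamma)\sum c_i+\sum c_i^2/V+\Lambda V.$$
Here $c_i^2/V=2\gamma a_i/H\le(1-\gamma)a_i/2$, so (9) applies again. In both schemes, $\mathrm{Lag}_n\le41C\Lambda V=O(C^3\Lambda V_0)$.

*Step 5: the value of $V_0$.* We have
$$V_{\rm probe}=\frac{4T}R+\frac{2sT}{\sqrt R},\qquad V_{\rm audit}\le\frac{8T}{R+B}+\frac{4sT}B+\frac{2\sigma T}{\sqrt B}.$$
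Write $V^+=V^\star+T/(R+B)$. There are three cases.

- If $B<8\Lambda$, then $R+B\le9\Lambda R$ and $s/\sqrt R\le8\Lambda s/B$. So $V_0=V_{\rm probe}=O(\Lambda V^+)$.
- If $8\Lambda\le B\le R$, then $T/R\le2T/(R+B)$. So $V_0=\min\{V_{\rm probe},V_{\rm audit}\}=O(V^+)$.
- If $B\ge\max\{8\Lambda,R\}$, then $s/B+\sigma/\sqrt B\le2s/\sqrt R$. So $V_0\le V_{\rm audit}=O(V^+)$.

Thus $\mathrm{Lag}_n=O(C^3\Lambda^2V^+)$. □

### A.5 Lower bound

*Proof of Theorem 2.* Let $\epsilon_{t,k}=0$ and
$$U_{t,1}(p)=p_1,\qquad U_{t,2}(p)=b_t+d_t(1-p_1),\qquad U_{t,k}=0\quad(k>2).$$
Only task 2 is observed with noise. The pairs $(b_t,d_t)$ and the noise are i.i.d. over rounds. In the *null* instance, $d_t=0$. In the *alternative*, $d_t$ equals a number $a\in[0,1]$ with probability $q$, and is $0$ otherwise. In this subsection $a$ and $q$ are parameters to be chosen.

Write $w_t=1-p_{t,1}$. Under the null the first vertex of the simplex is safe, so $\mathrm{Reg}_T=\sum w_t$. Under the alternative,
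$$\mathrm{Lag}_T\ge\sum d_t\big(1-\tfrac1K-w_t\big)\ge\tfrac12\sum d_t-\sum d_tw_t.\tag{10}$$

*Step 1: reduction to testing.* Stop the algorithm just before $\sum w_t$ would exceed $R$. From then on, play the first vertex without audits. Let $\mathcal E$ be the event that it is never stopped. On $\mathcal E$ the stopped and original algorithms coincide, and under the null $\Pr(\mathcal E)\ge0.9$.

For two laws, write $\mathsf h(P,Q)=1-\int\sqrt{dP\,dQ}$. Fix the algorithm's internal randomness. Suppose that along every path of the stopped algorithm, the one-round values of $\mathsf h$ between null and alternative sum to at most $1/200$. Backward induction, using $(1-x)(1-y)\ge1-x-y$, shows that $\mathsf h\le1/200$ for the whole transcript. The total variation distance is then at most $\sqrt{2\mathsf h}\le0.1$. Averaging over the internal randomness gives $\Pr(\mathcal E)\ge0.8$ under the alternative.

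Suppose $qT\ge40$. By Chebyshev's inequality, $\sum d_t\ge aqT/2$ with probability at least $0.9$. For the stopped algorithm, $\mathbb E\sum d_tw_t\le aqR$, since $d_t$ is independent of $w_t$. By Markov's inequality, $\sum d_tw_t\le10aqR\le aqT/8$ with probability at least $0.9$. By (10), the original algorithm has $\mathrm{Lag}_T\ge aqT/8$ with probability at least $0.6$. So $\bar V\ge aqT/8$.

If instead $qT<40$, then $\bar V\ge1\ge aqT/40$. In either case,
$$\bar V\ge aqT/40.\tag{11}$$
We now give two constructions that meet the condition on $\mathsf h$. Each is needed only when its resulting bound is positive.

*Step 2: a small lag in every round.* Take $q=1$ and $a=\frac1{200}\min\{s/\sqrt R,\sigma/\sqrt B\}$. Let $\chi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So shifting $\chi$ by $x$ gives $\mathsf h\le\pi^2x^2/8\le2x^2$.

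In both instances let $b_t$ be a copy of $\delta\chi/4$, and let each noise term be an independent copy of $\sigma\chi$. Assumptions 1 and 2 hold.

In an unaudited round the alternative shifts the observation by $aw_t$. Adding an independent variable cannot increase $\mathsf h$, and $\max\{\delta/4,\sigma\}\ge s/5$. So $\mathsf h\le50a^2w_t/s^2$. In an audited round each of the two observations shifts by at most $a$, so $\mathsf h\le4a^2/\sigma^2$. Along any path the sum is at most $54/200^2<1/200$. By (11),
$$\bar V\ge\frac T{8000}\min\Big\{\frac s{\sqrt R},\frac\sigma{\sqrt B}\Big\}.\tag{12}$$

*Step 3: a larger lag in rare rounds.* Use no noise. Take $a=\delta/2$ and $q=\frac1{400}\min\{1/\sqrt R,1/B\}$. In both instances let $b_t$ be uniform on $[-a,a]$. In the alternative, set $d_t=a$ when $b_t<0$ and an independent coin of bias $2q$ lands heads. Then $U_{t,2}$ takes values in $[-a,a]$, so Assumption 1 holds.

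In an unaudited round the likelihood ratio is $1-2q$ on $[-a,-a+aw_t]$, is $1+2q$ on $[0,aw_t]$, and is $1$ elsewhere. The chi-square divergence is $4q^2w_t$, so $\mathsf h\le2q^2w_t$. In an audited round, $\mathsf h$ is at most the total variation distance, which is at most $q$. Along any path the sum is at most $2q^2R+qB<1/200$. By (11),
$$\bar V\ge\frac{\delta T}{32000}\min\Big\{\frac1{\sqrt R},\frac1B\Big\}.\tag{13}$$

*Step 4: combining the bounds.* Since $s=\sigma+\delta$ and $B$ is an integer,
$$\frac{V^\star}T\le\min\Big\{\frac s{\sqrt R},\frac\sigma{\sqrt B}\Big\}+s\min\Big\{\frac1{\sqrt R},\frac1B\Big\}\le2\min\Big\{\frac s{\sqrt R},\frac\sigma{\sqrt B}\Big\}+\delta\min\Big\{\frac1{\sqrt R},\frac1B\Big\}.$$
Now (12) and (13) give $V^\star\le48000\,\bar V$. □

### A.6 Exact Jacobians

*Proof of Corollary 2.* Simulate PAA with $R=\sqrt T$, $B=T$ and $\sigma=\delta=0$. In round $t$, play the conditional mean $p_t$ of the simulated action $\tilde p_t$, and observe $G_t$. Before drawing $\tilde p_t$, define the simulated utilities
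$$\tilde U_{t,1}(p)=\frac{\mathbf 1^\top G_t(p-u)}{L'},\qquad\tilde U_{t,2}(p)=-\frac{\max_k(h_{t,k}(p))_+}{L'},\qquad\tilde U_{t,k}=0\quad(k>2).$$
Give task 1 allowance $1$ and the other tasks allowance $0$. These utilities are concave, bounded by $1$, $1$-Lipschitz, and zero at $u$. They are known exactly, so all feedback can be simulated. Their safe set is $\mathcal P_T$.

Since $\tilde U_{t,2}\le0$, with equality on $\mathcal P_T$, Theorem 1 gives, for all $p\in\mathcal P_T$,
$$\sum_t\big(\tilde U_{t,1}(p)-\tilde U_{t,1}(\tilde p_t)\big)\le\tilde O(\sqrt T),\qquad-\sum_t\tilde U_{t,2}(\tilde p_t)\le\tilde O(1).$$
Apply Lemma 1 to $\tilde U_{t,1}(\tilde p_t)/(2\sqrt T)$ and to the nonnegative variables $-\tilde U_{t,2}(\tilde p_t)/2$. Together with Jensen's inequality, this gives the same two bounds with $p_t$ in place of $\tilde p_t$.

Finally, concavity of the true utilities gives
$$F_t(p)-F_t(p_t)\le L'\big(\tilde U_{t,1}(p)-\tilde U_{t,1}(p_t)\big),\qquad c_{t,k}(p_t)\le h_{t,k}(p_t).$$
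Summing over $t$ proves both claims. □
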